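\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{enumitem,algorithm,algpseudocode,fullpage,hyperref}

\theoremstyle{definition}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}[proposition]{Example}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{setting}{Setting}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\tram}{\textsc{tram}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\hat}{\widehat}
\DeclareMathOperator{\ND}{N}
\DeclareMathOperator{\sign}{sign}

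\begin{document}

\title{\bf A short proof of uniform level for\\ model-based invariance testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Invariant causal prediction selects causal features by testing whether a
regression model is stable across environments. For transformation models
(\tram{}s), \citet{kook} introduced a test based on score residuals,
\tram-GCM, and proved that it has uniform asymptotic level. Most of their proof
concerns the covariance estimator in the denominator of the statistic. The usual
treatment of such an estimator compares it with an oracle version and then
applies a law of large numbers. We give a one-page proof of the theorem that
needs neither step. The central limit theorem for the numerator holds, with the
same proof, when the summands carry independent standard normal weights. Given
the data, the weighted sum is exactly Gaussian, and its covariance is the
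uncentred covariance estimator. Consistency of that estimator can therefore be
read off from a characteristic function.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

The error guarantee of invariant causal prediction \citep[ICP,][]{peters} rests
on a test for the hypothesis that a response $Y$ depends on given covariates $X$
in the same way in every environment $E$. \citet{kook} provide such a test for
responses that may be continuous, ordinal or counts. It multiplies the score
residuals of a transformation model by the residuals of a regression of $E$ on
$X$, and studentizes the sum of these products. Their main result (Theorem~15 in
their numbering) says that the resulting statistic is asymptotically standard
normal, uniformly over the null hypothesis.

The numerator of the statistic is linear in the products and has only three error
terms. The covariance estimator in the denominator is quadratic in them, and the
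original proof expands it into twelve kinds of terms. We show that the analysis
of the numerator already settles the denominator. The mechanism is easiest to see
when nothing has to be estimated.

\begin{example}[Student's statistic]\label{ex:student}
Let $L_1,L_2,\dots$ be i.i.d.\ with mean zero and variance $\sigma^2$, and put
$V_n\coloneqq n^{-1}\sum_{i=1}^n L_i^2$. Take i.i.d.\ standard normal weights
$w_i$, independent of the $L_i$. The central limit theorem applies to $w_iL_i$
just as it does to $L_i$, and it gives the same limit. Conditionally on the
$L_i$, the sum $n^{-1/2}\sum_i w_iL_i$ has law $\ND(0,V_n)$. Hence
\[
  \Ex\, e^{-t^2V_n/2}
  =\Ex\exp\Big(\ii t\,n^{-1/2}\sum_{i=1}^n w_iL_i\Big)
  \longrightarrow e^{-t^2\sigma^2/2},\qquad t\in\RR .
\]
The Laplace transform of $V_n$ thus converges to that of a constant, so
$V_n\to\sigma^2$ in probability.
\end{example}

In this example the law of large numbers would do equally well. The gain comes
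when the $L_i$ contain estimation errors, because the argument never requires us
to expand $L_i^2$.

\subsection{Related work}

\tram-GCM builds on the generalised covariance measure \citep[GCM,][]{shah}. We
take from \citet{shah} the decomposition of the numerator, and the treatment of
its error terms by conditioning and the Cauchy--Schwarz inequality. Related
statistics have been studied for functional data \citep{lundborg}, data in Polish
spaces \citep{miyazaki} and time series \citep{shi}.

The shortest earlier treatment of the denominator that we know is a mean-square
comparison. After handling the numerator, one (1) shows that the fitted summands
are close to their oracle versions in empirical mean square, (2) deduces that the
two empirical covariances are close, and (3) applies a law of large numbers to
the oracle covariance. For a uniform result, that law must be uniform too.
\citet[Theorem~3.2]{chernozhukov} argue in this way for cross-fitted scores.
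\citet[Theorems~1 and~4]{ai} do so for the scalar GCM under a fixed distribution,
as part of a study of permutation tests.

The identity in Example~\ref{ex:student} is classical. It underlies the work of
\citet{diaconis} on random projections. \citet[proof of Theorem~2.1]{duembgen}
use it in the direction needed here, to infer convergence of a squared norm from
convergence of a Gaussian projection. Recovering a conditional limit from
unconditional ones by a second-moment calculation goes back to
\citet{hoeffding}; see \citet{buecher} for the bootstrap. For independent
summands, the link between asymptotic normality and convergence of the sum of
squares is due to \citet{raikov}. Proving uniformity along subsequences is also
standard \citep[e.g.,][]{andrews,miyazaki}. Our contribution is the observation
that the GCM error bounds are unaffected by Gaussian weights, so that this
identity can replace steps (1)--(3). We have not seen it used for this purpose.

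\subsection{Summary}

Write $L_i\in\RR^q$ for the fitted residual products. We prove one limit theorem
for $n^{-1/2}\sum_i w_iL_i$ and use it twice: unit weights give the numerator,
and Gaussian weights give the denominator. Besides elementary inequalities, the
proof uses only L\'evy's continuity theorem, the continuous mapping theorem with
Slutsky's lemma, and P\'olya's theorem, each in its ordinary form for a single
sequence \citep[Chapter~2]{vdv}. It invokes no result of \citet{kook} or
\citet{shah}.

Section~\ref{sec:tram} recalls the model. Section~\ref{sec:test} states the test
and the theorem, and Section~\ref{sec:discussion} compares the proofs.
Appendix~\ref{app:example} gives an example concerning the hypotheses, and
Appendix~\ref{app:proofs} contains the complete proofs.

\section{Transformation models and score residuals}\label{sec:tram}

ICP tests one subset $S$ of the covariates at a time. We fix $S$ and write $X$
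for $X^S$. The response takes values in $\calY\subseteq\RR$, and
$\norm{\cdot}$ is the Euclidean norm.

Let $F_Z$ be a strictly increasing, three times differentiable cumulative
distribution function (CDF) on $\RR$ with log-concave density $f_Z$, and set
$F_Z(-\infty)\coloneqq0$ and $F_Z(\infty)\coloneqq1$. A \emph{transformation
function} is a map $h$ with values in $[-\infty,\infty]$ such that
$y\mapsto F_Z(h(y\mid x))$ is a CDF for every $x$. Put
\[
  g_h(y\mid x)\coloneqq
  \begin{cases}
    F_Z(h(y\mid x))-F_Z(h(y{-}\mid x)) & \text{if $\calY$ is countable},\\
    f_Z(h(y\mid x))\,h'(y\mid x) & \text{otherwise},
  \end{cases}
\]
where the left limit and the derivative are taken in $y$. We work with a class
$\calH$ of transformation functions.

\begin{assumption}\label{asmp:model}
Adding a real constant to a member of $\calH$ gives a member of $\calH$. For all
$h\in\calH$ and all $x$, the function $g_h(\cdot\mid x)$ is defined and positive
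on $\calY$. If $\calY$ is uncountable, it is a Lebesgue density of
$F_Z(h(\cdot\mid x))$.
\end{assumption}

These are the conventions under which \citet{kook} define the likelihood and the
score residual (their Assumptions~1 and~2 and the accompanying text). They also
restrict $\calH$ to shift models, which we do not need.

\begin{definition}[Score residual]
For $h\in\calH$ and $y\in\calY$, let
$R(h;y,x)\coloneqq\frac{\partial}{\partial s}\log g_{h+s}(y\mid x)\big|_{s=0}$.
\end{definition}

\section{Uniform level of the invariance test}\label{sec:test}

\begin{setting}[Invariant distributions]\label{set:null}
Let Assumption~\ref{asmp:model} hold. Let $\calP$ be a non-empty family of laws
of $(Y,X,E)$, with $Y\in\calY$ and $E\in\RR^q$. For each $P\in\calP$ there is an
$h_P\in\calH$ such that $F_Z(h_P(\cdot\mid X))$ is the conditional CDF of $Y$
given $(X,E)$. We observe $n$ i.i.d.\ copies $(Y_i,X_i,E_i)$ and write
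\[
  r\coloneqq R(h_P;Y,X),\qquad \mu_P(X)\coloneqq\Ex_P[E\mid X],\qquad
  \xi\coloneqq E-\mu_P(X),\qquad \Sigma_P\coloneqq\Ex_P[r^2\xi\xi^\top].
\]
\end{setting}

The condition on $P$ is the null hypothesis of \citet{kook}, and it implies
$Y\indep E\mid X$. They additionally take $P$ to come from a structural causal
model. This matters for the causal interpretation but not for the level.

\begin{proposition}[Centring]\label{prop:centred}
In Setting~\ref{set:null}, $\Ex_P[r\mid X]=0$ almost surely for every
$P\in\calP$.
\end{proposition}

\citet{kook} derive this identity under the additional hypothesis that a
derivative and an integral can be interchanged. The direct calculation in
Appendix~\ref{proof:centred} needs no such hypothesis.

\subsection{The test based on score residuals}

Algorithm~\ref{alg:test} recalls the \tram-GCM test. As in the original theorem,
the maximum likelihood estimator is assumed to exist and to be unique.

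\begin{algorithm}[!ht]
\caption{\tram-GCM \citep{kook}}\label{alg:test}
\begin{algorithmic}[1]
\State From $(Y_i,X_i)_{i\le n}$, compute the maximizer $\hat h$ of
  $\sum_i\log g_h(Y_i\mid X_i)$ over $\calH$.
\State From $(E_i,X_i)_{i\le n}$, and possibly an independent random seed,
  compute an estimate $\hat\mu$ of $\mu_P$.
\State Set $L_i\gets R(\hat h;Y_i,X_i)\{E_i-\hat\mu(X_i)\}$ and
  $\bar L\gets n^{-1}\sum_iL_i$.
\State Set $\hat\Sigma\gets n^{-1}\sum_iL_iL_i^\top-\bar L\bar L^\top$.
\State Set $T_n\gets\sqrt n\,\hat\Sigma^{-1/2}\bar L$ (or $T_n\gets0$, say, if
  $\hat\Sigma$ is singular).
\State \Return $p_n\coloneqq1-F_{\chi^2_q}(\norm{T_n}^2)$.
\end{algorithmic}
\end{algorithm}

The errors of the two fits are measured by
\[
  M\coloneqq\frac1n\sum_{i=1}^n\norm{\hat\mu(X_i)-\mu_P(X_i)}^2,\qquad
  W\coloneqq\frac1n\sum_{i=1}^n\{R(\hat h;Y_i,X_i)-R(h_P;Y_i,X_i)\}^2 .
\]
We write $Q_n=o_\calP(1)$ if $\sup_{P\in\calP}\Prob_P(|Q_n|>\epsilon)\to0$ for
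each $\epsilon>0$, and $\Phi_q$ for the CDF of $\ND(0,I_q)$.

\begin{theorem}[Uniform asymptotic level; \citealp{kook}]\label{thm:main}
In Setting~\ref{set:null}, suppose that there are constants $c,C,\delta>0$ such
that, for every $P\in\calP$,
\begin{enumerate}[label=(\alph*),itemsep=0pt]
  \item the smallest eigenvalue of $\Sigma_P$ is at least $c$;
  \item $\Ex_P\norm{r\xi}^{2+\delta}\le C$;
  \item $\Ex_P[\norm{\xi}^2\mid X]\le C$ and $\Ex_P[r^2\mid X]\le C$ almost
    surely.
\end{enumerate}
Suppose also that $M$, $W$ and $nMW$ are $o_\calP(1)$. Then
$\sup_{P\in\calP}\Delta_n(P)\to0$, where
\[
  \Delta_n(P)\coloneqq
  \sup_{t\in\RR^q}\big|\Prob_P(T_n\le t)-\Phi_q(t)\big|
  +\sup_{\alpha\in(0,1)}\big|\Prob_P(p_n\le\alpha)-\alpha\big| .
\]
In particular, $\sup_{P\in\calP}\Prob_P(p_n\le\alpha)\to\alpha$ for each
$\alpha\in(0,1)$.
\end{theorem}

We prove the theorem in Appendix~\ref{proof:main}. The moment and rate conditions
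are those of the original. There is no sample splitting, and the estimation
errors need not have any moments.

\subsection{Remarks on the hypotheses}\label{sec:remarks}

\paragraph{The regression of the environments}
Line~2 of Algorithm~\ref{alg:test} spells out that $\hat\mu$ does not use the
responses. The original algorithm only says that $\hat\mu$ is computed from the
data. However, \citet{kook} describe it as a regression of $E$ on $X$, and their
proof treats it as fixed given $(E_i,X_i)_{i\le n}$. Example~\ref{ex:peek} shows
that the conclusion can fail without this convention.

\paragraph{Other residuals}
The transformation model enters the proof only through $Y\indep E\mid X$ and
Proposition~\ref{prop:centred}. Of the fitted score residuals, we use only that
they are functions of $(Y_i,X_i)_{i\le n}$ satisfying the rate conditions. The
proof therefore also covers penalized fits, and the ordinary GCM with
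$r=Y-\Ex_P[Y\mid X]$ and vector-valued $E$.

\section{Discussion}\label{sec:discussion}

The original proof, the mean-square comparison and our proof all need three error
bounds and a central limit theorem for the numerator. They differ in what comes
next. The original proof continues with the twelve-term expansion, a uniform law
of large numbers, two matrix perturbation inequalities and a uniform Slutsky
lemma. Standard shortcuts, namely the mean-square comparison and passage to
subsequences, would reduce this to three further error bounds, a perturbation
bound for empirical covariances and a law of large numbers for triangular arrays.
Our proof needs none of these. In their place stands the
identity~\eqref{eq:laplace} below, evaluated at $t$ and at $\sqrt2\,t$.

The weights add no work to the numerator, because its error bounds use only their
independence and $\Ex w_i^2=1$. They are a device of the proof and do not enter
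the test. Like the original theorem, the result concerns fixed $q$ and gives no
rate of convergence.

\appendix
\renewcommand{\thesubsection}{\Alph{section}\arabic{subsection}}

\section{An additional example}\label{app:example}

The following example supports the first remark in Section~\ref{sec:remarks}. It
is not used in the proofs.

\begin{example}[An estimate $\hat\mu$ that uses the responses]\label{ex:peek}
Let $\calP$ consist of the single law under which $Y$, $X$ and $E$ are
independent and standard normal. Take $F_Z=\Phi_1$ and
$\calH=\{(y\mid x)\mapsto y-\theta:\theta\in\RR\}$. Then $r=-Y$ and $\xi=E$, so
(a)--(c) hold. The fitted score residuals are $\hat r_i=\bar Y-Y_i$, and
$W=\bar Y^2=O_P(n^{-1})$.

The $X_i$ are almost surely distinct, so we may define
$\hat\mu(X_i)\coloneqq n^{-1/4}\sign(\hat r_i)$. Then $M\le n^{-1/2}$, and all
rate conditions hold. But
\[
  \sqrt n\,\bar L=n^{-1/2}\sum_i\hat r_iE_i-n^{1/4}\cdot\frac1n\sum_i|\hat r_i| .
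\]
The first term has second moment at most $1$, while
$n^{-1}\sum_i|\hat r_i|\to\sqrt{2/\pi}$ in probability. For $n\ge2$ we have
$\hat\Sigma>0$ almost surely and $\Ex\hat\Sigma\le\Ex L_1^2\le4$. Hence
$T_n\to-\infty$ in probability.
\end{example}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:centred}}\label{proof:centred}

The calculation expresses the familiar fact that an observed score is an average
of the latent score \citep[see, e.g.,][]{gourieroux}.

\begin{proof}
The density $f_Z$ is log-concave and $F_Z$ is strictly increasing. So $f_Z$ is
positive and unimodal, and it vanishes at $\pm\infty$. Thus $f_Z'$ is integrable
and $\int f_Z'=0$. Condition on $X=x$, and write $h\coloneqq h_P(\cdot\mid x)$
and $g\coloneqq g_{h_P}(\cdot\mid x)$.

If $\calY$ is uncountable, then $r=(f_Z'/f_Z)(h(Y))$. The CDF $F_Z\circ h$ of $Y$
is continuous, so $F_Z(h(Y))$ is uniform and $h(Y)$ has density $f_Z$. The mean
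of $r$ is therefore $\int f_Z'=0$.

If $\calY$ is countable, the intervals $I_y\coloneqq(h(y-),h(y))$, $y\in\calY$,
are disjoint, and
\[
  g(y)=\int_{I_y}f_Z,\qquad g(y)\,R(h_P;y,x)=\int_{I_y}f_Z' .
\]
Since $\sum_y g(y)=1$ and $f_Z>0$, these intervals cover $\RR$ up to a null set.
Summing the second identity over $y$ shows again that the mean of $r$ is
$\int f_Z'=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{proof:main}

\begin{proof}
If the claim fails, there are $\epsilon>0$ and $P_n\in\calP$ with
$\Delta_n(P_n)\ge\epsilon$ along a subsequence. By (a) and (b), we may thin the
subsequence so that $\Sigma_{P_n}$ tends to a positive definite matrix $\Sigma$.
All limits below are taken along this subsequence, under $P_n$. In particular,
$M$, $W$ and $nMW$ tend to zero in probability.

We show that $T_n\rightsquigarrow\ND(0,I_q)$, where $\rightsquigarrow$ denotes
convergence in distribution. Then $p_n$ is asymptotically uniform on $(0,1)$.
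Convergence in distribution to a continuous CDF implies uniform convergence of
the CDFs \citep[P\'olya's theorem;][Lemma~2.11]{vdv}. So $\Delta_n(P_n)\to0$,
which is a contradiction.

\medskip\noindent\emph{Step 1: the weighted sum.}
Let $w_1,\dots,w_n$ either all equal $1$, or be i.i.d.\ standard normal and
independent of the sample and the seed. We claim that in both cases
\begin{equation}\label{eq:clt}
  U_n(w)\coloneqq n^{-1/2}\sum_iw_iL_i\rightsquigarrow\ND(0,\Sigma).
\end{equation}
Put $a_i\coloneqq R(\hat h;Y_i,X_i)-r_i$ and
$b_i\coloneqq\mu_{P_n}(X_i)-\hat\mu(X_i)$. Then $L_i=(r_i+a_i)(\xi_i+b_i)$, so
\[
  U_n(w)=\frac1{\sqrt n}\sum_iw_ir_i\xi_i
  +\underbrace{\frac1{\sqrt n}\sum_iw_ia_i\xi_i}_{A}
  +\underbrace{\frac1{\sqrt n}\sum_iw_ir_ib_i}_{B}
  +\underbrace{\frac1{\sqrt n}\sum_iw_ia_ib_i}_{D}.
\]
Let $\calF_Y$ be the $\sigma$-field generated by $(Y_i,X_i)_{i\le n}$, let
$\calF_E$ be generated by $(E_i,X_i)_{i\le n}$ and the seed, and let $\calF$ be
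generated by both. Given $\calF_Y$, the $a_i$ are constants, and the $w_i\xi_i$
are independent and centred with second moments at most $C$. This follows from
$Y\indep E\mid X$ and (c). Given $\calF_E$, the same holds for the $b_i$ and the
$w_ir_i$, with the centring supplied by Proposition~\ref{prop:centred}. Adding
variances for $A$ and $B$, and using $\Ex|w_i|\le1$ and the Cauchy--Schwarz
inequality for $D$, we obtain
\[
  \Ex[\norm A\mid\calF_Y]\le\sqrt{CW},\qquad
  \Ex[\norm B\mid\calF_E]\le\sqrt{CM},\qquad
  \Ex[\norm D\mid\calF]\le\sqrt{nMW}.
\]
Hence $\Ex\min(1,\norm A)\le\Ex\min(1,\sqrt{CW})\to0$, and likewise for $B$ and
$D$. All three terms tend to zero in probability.

The remaining summands $w_ir_i\xi_i$ are i.i.d.\ and centred, with covariance
$\Sigma_{P_n}$ and with $(2+\delta)$th moments bounded in $n$. We may assume
$\delta\le1$, so that $|e^{\ii u}-1-\ii u+u^2/2|\le|u|^{2+\delta}$ for real $u$.
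The characteristic function of their normalized sum at $t\in\RR^q$ is therefore
\[
  \Big(1-\frac{t^\top\Sigma_{P_n}t}{2n}+O(n^{-1-\delta/2})\Big)^n
  \longrightarrow e^{-t^\top\Sigma t/2}.
\]
L\'evy's continuity theorem and Slutsky's lemma give~\eqref{eq:clt}.

\medskip\noindent\emph{Step 2: Gaussian weights.}
Put $V_n\coloneqq n^{-1}\sum_iL_iL_i^\top$. With Gaussian weights, the law of
$U_n(w)$ given $\calF$ is exactly $\ND(0,V_n)$. So \eqref{eq:clt} yields, for
every $t\in\RR^q$,
\begin{equation}\label{eq:laplace}
  \Ex\,e^{-t^\top V_nt/2}=\Ex\,e^{\ii t^\top U_n(w)}
  \longrightarrow e^{-t^\top\Sigma t/2}.
\end{equation}
Fix $t$ and call the limit $z$. Using \eqref{eq:laplace} at $\sqrt2\,t$ and at
$t$, we find
\[
  \Ex\big[(e^{-t^\top V_nt/2}-z)^2\big]\longrightarrow z^2-2z^2+z^2=0 .
\]
Since $z>0$, taking logarithms gives $t^\top V_nt\to t^\top\Sigma t$ in
probability. Letting $t$ run through the coordinate vectors and their pairwise
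sums shows that $V_n\to\Sigma$ in probability.

\medskip\noindent\emph{Step 3: unit weights.}
With unit weights, \eqref{eq:clt} reads
$\sqrt n\,\bar L\rightsquigarrow\ND(0,\Sigma)$. Thus $\bar L\to0$ and
$\hat\Sigma=V_n-\bar L\bar L^\top\to\Sigma$ in probability. The inverse square
root is defined and continuous on symmetric matrices near $\Sigma$, so Slutsky's
lemma gives $T_n\rightsquigarrow\ND(0,I_q)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Ai and Niu(2026)]{ai}
J.~Ai and Z.~Niu. Conditional independence testing through marginal permutation.
arXiv:2611.03255, 2026.

\bibitem[Andrews et~al.(2020)]{andrews}
D.~W.~K. Andrews, X.~Cheng and P.~Guggenberger. Generic results for establishing
the asymptotic size of confidence sets and tests. \emph{Journal of Econometrics},
218:496--531, 2020.

\bibitem[B\"ucher and Kojadinovic(2017)]{buecher}
A.~B\"ucher and I.~Kojadinovic. A note on conditional versus joint unconditional
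weak convergence in bootstrap consistency results. arXiv:1706.01031, 2017.

\bibitem[Chernozhukov et~al.(2018)]{chernozhukov}
V.~Chernozhukov, D.~Chetverikov, M.~Demirer, E.~Duflo, C.~Hansen, W.~Newey and
J.~Robins. Double/debiased machine learning for treatment and structural
parameters. \emph{The Econometrics Journal}, 21:C1--C68, 2018.

\bibitem[Diaconis and Freedman(1984)]{diaconis}
P.~Diaconis and D.~Freedman. Asymptotics of graphical projection pursuit.
\emph{The Annals of Statistics}, 12:793--815, 1984.

\bibitem[D\"umbgen and Zerial(2011)]{duembgen}
L.~D\"umbgen and P.~Zerial. On low-dimensional projections of high-dimensional
distributions. arXiv:1107.0417, 2011.

\bibitem[Gourieroux et~al.(1987)]{gourieroux}
C.~Gourieroux, A.~Monfort, E.~Renault and A.~Trognon. Generalised residuals.
\emph{Journal of Econometrics}, 34:5--32, 1987.

\bibitem[Hoeffding(1952)]{hoeffding}
W.~Hoeffding. The large-sample power of tests based on permutations of
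observations. \emph{The Annals of Mathematical Statistics}, 23:169--192, 1952.

\bibitem[Kook et~al.(2023)]{kook}
L.~Kook, S.~Saengkyongam, A.~R. Lundborg, T.~Hothorn and J.~Peters. Model-based
causal feature selection for general response types. arXiv:2309.12833, 2023.
Numbering follows the version of July 2024.

\bibitem[Lundborg et~al.(2022)]{lundborg}
A.~R. Lundborg, R.~D. Shah and J.~Peters. Conditional independence testing in
Hilbert spaces with applications to functional data analysis. \emph{Journal of
the Royal Statistical Society, Series B}, 84:1821--1850, 2022.

\bibitem[Miyazaki and Uematsu(2025)]{miyazaki}
R.~Miyazaki and Y.~Uematsu. Testing conditional independence via the spectral
generalized covariance measure: beyond Euclidean data. arXiv:2511.15453, 2025.

\bibitem[Peters et~al.(2016)]{peters}
J.~Peters, P.~B\"uhlmann and N.~Meinshausen. Causal inference by using invariant
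prediction: identification and confidence intervals. \emph{Journal of the Royal
Statistical Society, Series B}, 78:947--1012, 2016.

\bibitem[Raikov(1938)]{raikov}
D.~A. Raikov. On a connection between the central limit law of the theory of
probability and the law of large numbers (in Russian). \emph{Izvestiya Akademii
Nauk SSSR, Seriya Matematicheskaya}, 2:323--338, 1938.

\bibitem[Shah and Peters(2020)]{shah}
R.~D. Shah and J.~Peters. The hardness of conditional independence testing and
the generalised covariance measure. \emph{The Annals of Statistics},
48:1514--1538, 2020.

\bibitem[Shi and Shah(2026)]{shi}
J.~Shi and R.~D. Shah. Conditional independence testing in time series.
arXiv:2609.20772, 2026.

\bibitem[van~der Vaart(1998)]{vdv}
A.~W. van~der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press,
1998.

\end{thebibliography}

\end{document}
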